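# SHARP RATES FOR GALERKIN SNAPSHOT AND POD METHODS FOR ELLIPTIC PROBLEMS WITH NONSMOOTH CONVEX NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced models are known to converge fast when the solution depends holomorphically on the parameters. In this work, sharp rates are proved for problems whose solution need not even be differentiable in the parameters. We consider symmetric coercive elliptic problems with a maximum principle, $p$ parameters, and a nondecreasing convex nonlinearity, which may be a unilateral constraint. The data are of class $C^{1,1}$ in the parameters and satisfy a domination condition. This condition is verified for parameters in zero-order coefficients and loads, and for the planar thermal block. Then $n$ suitable snapshots give a Galerkin error $O(n^{-3/(2p)})$ in the energy norm, uniformly in the parameter and in the nonlinearity. The POD eigenvalues beyond the $\ell$th have sum $O(\ell^{-3/p})$. No regularity of the free boundary is used. For every $p$ both rates are attained by an obstacle problem, and without convexity the uniform bound fails.

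**Keywords:** proper orthogonal decomposition, Kolmogorov widths, obstacle problem, error estimates.

**Mathematics Subject Classification:** 35J61, 35J87, 41A46, 65N15.

## 1. Introduction

Proper orthogonal decomposition (POD) and reduced basis methods approximate the solution $u(\mu)$ of a parameter dependent problem in a small space built from snapshots. Kahlbacher and Volkwein [14] bounded the Galerkin POD error for elliptic problems by the sum of the neglected POD eigenvalues. They allowed a monotone, locally Lipschitz-continuous nonlinearity. Their estimate leaves open how small this sum is, and in their experiments an exponential decay is postulated. Without smoothness, the Lipschitz continuity of $u$ gives only the error $O(n^{-1/p})$ for $n$ basis functions and $p$ parameters.

In this work, we determine the worst-case rate for nondecreasing *convex* nonlinearities. These include $\max(0,u)$, the obstacle and scalar Signorini conditions, and their usual penalizations. A smooth monotone term such as $u^3$ may be added. We assume a symmetric operator with a maximum principle, $C^{1,1}$ dependence of the data on the parameters, and a domination condition; see (A1)–(A4) below. Under these assumptions we prove the following.

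- There are $n$ snapshots for which the Galerkin error is at most $Cn^{-3/(2p)}$ at every parameter (Theorem 5.2). The exponent does not involve the space dimension. The constant depends on the convex nonlinearity only through the domination constant, which is independent of it in Examples 2.3 and 2.4.
- For all snapshot weights of bounded total mass, $\sum_{i>\ell}\lambda_i\le C\ell^{-3/p}$. For Lipschitz-continuous nonlinearities the mean square Galerkin POD error has the same order, with a constant depending on the Lipschitz constant (Theorem 5.4).
- For $p=1$, an arbitrary snapshot grid of width $\Delta\mu$ contributes $O(\Delta\mu^3)$ to the mean square projection error (Theorem 5.5). The argument in [14] gives $\Delta\mu^2$.

These exponents are optimal for the class, and convexity cannot be dropped (Section 6). We do not claim that they are optimal for each individual problem. Nonsymmetric operators and systems such as elasticity are not treated.

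The proofs rest on one inequality (Theorem 4.2). The error of linear interpolation between snapshots, measured in the energy norm, is bounded by the power $3/4$ of the interpolation error of a single *scalar convex function* of the parameter. Polyhedral approximation of that function has order $n^{-2/p}$, and the rate follows.

We close with some comments on earlier work. Exponential convergence for linear one-parameter problems goes back to [17]; see [13] for recent results on general snapshot sets. The width estimates in [8, 16] require holomorphy. Reduced models for variational inequalities and nonsmooth equations are developed in [2, 12, 18, 22], and slow decay of the widths is the motivation for nonlinear reduction in [10]. For such problems we know of no earlier a priori rate beyond those implied by Lipschitz continuity or by spatial regularity. Pointwise convexity of the solution operator of the obstacle problem was used by Christof and Wachsmuth [5, 6] to prove Newton differentiability, which is a qualitative statement. Second-order expansions in a parameter are obtained in [19] when the free boundary is regular. Our choice of snapshots adapts the polytope constructions of Dudley [9] and Bronshtein and Ivanov [4]. The exponent $3/(2p)$ also governs the widths of ReLU ridge functions [20].

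Section 2 contains the problem and two classes of examples. The reduced models are described in Section 3. The interpolation inequality is proved in Section 4, and the error estimates in Section 5. Section 6 gives the lower bounds.

## 2. Nonsmooth parameter dependent elliptic system

Let $(\Omega,\nu)$ be a $\sigma$-finite measure space and $H=L^2(\Omega,\nu)$. Let $V$ be a real separable Hilbert space, continuously embedded in $H$, such that $\varphi^+=\max(\varphi,0)\in V$ for all $\varphi\in V$. We put $\varphi^-=(-\varphi)^+$ and write $\langle\cdot,\cdot\rangle$ for the pairing of $V'$ and $V$. Elements of $H$ act on $V$ by integration. For $g,G\in V'$, the inequality $g\le G$ means that $\langle g,\varphi\rangle\le\langle G,\varphi\rangle$ for all $\varphi\ge0$.

Fix $\eta>0$. We call a symmetric $B\in L(V,V')$ an *M-operator* if

$$\langle B\varphi,\varphi\rangle\ge\eta\|\varphi\|_V^2\quad\text{and}\quad\langle B\varphi^+,\varphi^-\rangle\le0\qquad\text{for all }\varphi\in V.$$

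Coercive symmetric divergence form operators with bounded measurable coefficients are M-operators. The property is preserved if we add multiplication by a function $c\ge0$ that is bounded as an operator from $V$ to $V'$. The next lemma is classical; we use the argument of [15, Chapter II].

**Lemma 2.1.** *Let $B$ be an M-operator and $w\in V$.*

(i) *If $Bw\le0$, then $w\le0$.*

(ii) *If $\pm Bw\le G$, then $B|w|\le G$.*

**Proof.** Part (i) follows from $\eta\|w^+\|_V^2\le\langle Bw,w^+\rangle$. For (ii), let $\zeta$ minimize $\frac12\langle B\zeta,\zeta\rangle-\langle G,\zeta\rangle$ subject to $\zeta\le|w|$. Then $\langle B\zeta-G,\phi-\zeta\rangle\ge0$ for all $\phi\le|w|$. The choice $\phi=\zeta-\varphi$ with $\varphi\ge0$ gives $B\zeta\le G$. The choice $\phi=\max(\zeta,\pm w)$ gives $\langle B(\pm w-\zeta),(\pm w-\zeta)^+\rangle\le0$, so that $\pm w\le\zeta$. Hence $\zeta=|w|$. ∎

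Let $\mathcal P\subset\mathbb R^p$ be a product of compact intervals. We make the following assumptions.

**(A1)** The maps $A:\mathcal P\to L(V,V')$ and $f:\mathcal P\to V'$ are of class $C^{1,1}$, and every $A(\mu)$ is an M-operator.

**(A2)** $F=\mathcal N'$, where $\mathcal N\in C^2(V)$ is convex, $\mathcal N(0)=0$ and $F(0)=0$. The derivative $F'$ is Lipschitz-continuous on bounded sets, and $\langle F'(w)\varphi^+,\varphi^-\rangle\le0$ for all $w,\varphi\in V$.

**(A3)** $\gamma:\Omega\times\mathbb R\to[0,\infty]$ is measurable and nondecreasing in its second argument.

The function $\gamma$ is the slope of the nonsmooth nonlinearity. We set

$$\beta(x,s)=\int_0^s\gamma(x,t)\,\mathrm dt,\qquad j(x,s)=\int_0^s(s-t)\gamma(x,t)\,\mathrm dt\in[0,\infty],$$

and define $u(\mu)$ as the minimizer over $V$ of

$$E_\mu(\varphi)=\tfrac12\langle A(\mu)\varphi,\varphi\rangle+\mathcal N(\varphi)+\int_\Omega j(x,\varphi)\,\mathrm d\nu-\langle f(\mu),\varphi\rangle.\tag{1}$$

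If $\gamma$ is bounded, this means that

$$A(\mu)u+F(u)+\beta(\cdot,u)=f(\mu)\quad\text{in }V'.\tag{2}$$

The nonlinearities $s^+$, $(s^+)^r$ with $r\ge1$, and $e^s-1$ are admissible. If $\psi\ge0$ is measurable, the choice $\gamma=0$ for $s\le\psi(x)$ and $\gamma=\infty$ otherwise gives the obstacle problem with the constraint $u\le\psi$. Boundary nonlinearities and the Signorini condition are obtained by including the surface measure in $\nu$. Concave nonlinearities and lower obstacles are covered by changing the sign of $u$.

For $k\in\mathbb N$ we denote by $\beta_k$, $E^k_\mu$ and $u^k$ the objects belonging to the truncated slope $\min(\gamma,k)$. Each $\beta_k(x,\cdot)$ is convex, nondecreasing and Lipschitz-continuous. Moreover, $E^k_\mu$ increases pointwise to $E_\mu$.

**Theorem 2.2.** *Suppose that* (A1)–(A3) *hold. Then* (1) *has a unique minimizer, and*

$$\tfrac\eta2\|\varphi-u(\mu)\|_V^2\le E_\mu(\varphi)-E_\mu(u(\mu))\quad\text{for all }\varphi\in V.\tag{3}$$

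*The map $u:\mathcal P\to V$ is bounded and Lipschitz-continuous, with constants independent of $\gamma$. As $k\to\infty$, we have $u^k(\mu)\to u(\mu)$ in $V$ and $\min E^k_\mu\to\min E_\mu$.*

**Proof.** The functional $E_\mu-\frac\eta2\|\cdot\|_V^2$ is convex and lower semicontinuous, and it vanishes at $0$. This gives existence, uniqueness and (3). From $E_\mu(u(\mu))\le0$ we get $\|u(\mu)\|_V\le2\|f(\mu)\|_{V'}/\eta$. Adding (3) for two parameters, each tested with the other solution, yields

$$\eta\|u(\mu)-u(\mu')\|_V^2\le C|\mu-\mu'|\,\|u(\mu)-u(\mu')\|_V.$$

Now fix $\mu$. The numbers $e_k=\min E^k_\mu$ increase and are at most $\min E_\mu$. By (3), $\frac\eta2\|u^l-u^k\|_V^2\le e_l-e_k$ for $l\ge k$. Hence $u^l$ converges to some $u^*$, and $E_\mu^k(u^*)=\lim_lE_\mu^k(u^l)\le\lim_le_l$. Letting $k\to\infty$ gives $E_\mu(u^*)\le\lim_le_l\le\min E_\mu$. ∎

For $u=u^k(\mu)$ and $u'=u^k(\mu')$ we introduce the residual

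$$\rho_k(\mu,\mu')=f(\mu')-f(\mu)-\big(A(\mu')-A(\mu)\big)u'-\big(F(u')-F(u)-F'(u)(u'-u)\big).$$

By (2),

$$\big(A(\mu)+F'(u)\big)(u'-u)+\beta_k(\cdot,u')-\beta_k(\cdot,u)=\rho_k(\mu,\mu').\tag{4}$$

The norm of $\rho_k$ is $O(|\mu-\mu'|)$. Our last assumption, the *domination condition*, asks for such a bound in the sense of the order.

**(A4)** There are $M>0$ and $G_k\in V'$ with $\|G_k\|_{V'}\le M$ such that

$$\pm\rho_k(\mu,\mu')\le|\mu-\mu'|\,G_k\quad\text{for all }\mu,\mu'\in\mathcal P\text{ and }k\in\mathbb N.$$

From now on, $C$ denotes constants that depend only on $\mathcal P$, on the bounds in (A1) and (A2), and on $M$.

**Example 2.3** (zero-order coefficients and loads). Let $A(\mu)=A_0+q(\mu)$ with an M-operator $A_0$ and $0\le q\in C^{1,1}(\mathcal P;L^\infty(\nu))$. Let $f\in C^{1,1}(\mathcal P;V')$ satisfy $\pm(f(\mu')-f(\mu))\le|\mu-\mu'|g$ for some $g\in V'$. In particular, any fixed $f\in V'$ is allowed. Let $F=0$, or let $F(u)=u^3$ and $V\subset H^1$ on a bounded Lipschitz domain of dimension at most four. This includes the problem of [14, Example 5.1], with an arbitrary additional term $\beta$. We show that (A4) holds with $M$ independent of $\gamma$.

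The difference $w=u'-u$ solves

$$(A_0+c)w=f(\mu')-f(\mu)-(q(\mu')-q(\mu))u,$$

where $c\ge0$ is the sum of $q(\mu')$ and the difference quotients of the nonlinear terms. With $L_q$ the Lipschitz constant of $q$, Lemma 2.1 gives

$$|w|\le|\mu-\mu'|\,A_0^{-1}(g+L_q|u|).$$

Keeping $\mu$ fixed, we obtain $U_0\in V$ with $|u^k(\mu')|\le U_0$ for all $\mu'$. Therefore $|w|\le|\mu-\mu'|U_1$ for all $\mu,\mu'$, where $U_1=A_0^{-1}(g+L_qU_0)$. The norms of $U_0$ and $U_1$ are bounded independently of $k$ and $\gamma$. The cubic remainder equals $w^2(2u+u')$. Thus we may take $G_k=g+L_qU_0+6U_0^2U_1$, omitting the last term if $F=0$. ◊

**Example 2.4** (thermal block). Let a Lipschitz polygon $\Omega\subset\mathbb R^2$ be divided into polygons $\Omega_1,\dots,\Omega_p$. Let $V=H^1_0(\Omega)$, $\mathcal P\subset(0,\infty)^p$ and

$$\langle A(\mu)\varphi,\phi\rangle=\sum_{i=1}^p\mu^{(i)}\int_{\Omega_i}\nabla\varphi\cdot\nabla\phi\,\mathrm dx.$$

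Suppose that $F=0$, that $f\in L^\infty(\Omega)$ is fixed, and that $\gamma$ does not depend on $x$. Again (A4) holds with $M$ independent of $\gamma$.

Indeed, let $u=u^k(\mu)$. Testing (2) with $(\pm\beta_k(u)-\|f\|_\infty)^+$ shows that $|\beta_k(u)|\le\|f\|_\infty$. Hence $\Delta u$ is uniformly bounded in each $\Omega_i$, and $u$ is uniformly bounded in $C^\alpha(\overline\Omega)$ for some $\alpha\in(0,1)$ [11, Theorem 8.29].

Let $\Sigma$ be the union of the interior edges, and let $r$ be the distance to the vertices. Near an edge between $\Omega_i$ and $\Omega_j$, denote the reflection of $u$ by $u^*$. The functions $u-u^*$ and $\mu^{(i)}u+\mu^{(j)}u^*$ have bounded Laplacians on the side of $\Omega_i$. On the edge they satisfy homogeneous Dirichlet and Neumann conditions, respectively. Gradient estimates on half discs of radius proportional to $r$ give $|\nabla u|\le C_1r^{\alpha-1}$ on both sides of $\Sigma$. By Green's formula,

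$$\Big|\int_{\Omega_i}\nabla u\cdot\nabla\varphi\,\mathrm dx\Big|\le C_2\Big(\int_\Omega\varphi\,\mathrm dx+\int_\Sigma r^{\alpha-1}\varphi\,\mathrm ds\Big)$$

for all test functions $\varphi\ge0$ vanishing near the vertices. These are dense among the nonnegative elements of $V$. The right-hand side defines an element of $V'$, because $r^{\alpha-1}\in L^t(\Sigma)$ for some $t>1$. This proves (A4). ◊

## 3. The Galerkin discretizations

### 3.1. The POD method

Let $\omega$ be a finite measure on $\mathcal P$. Lebesgue measure gives the continuous POD of [14], and a weighted sum of point masses gives the discrete one. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of

$$\mathcal Rz=\int_{\mathcal P}\langle z,u(\mu)\rangle_V\,u(\mu)\,\mathrm d\omega,\qquad z\in V.$$

We denote by $V^\ell$ the span of the first $\ell$ eigenfunctions, and by $P^\ell$ the orthogonal projection onto $V^\ell$. It is well known (cf. [14, Theorem 3.2]) that

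$$\mathcal T_\ell(u):=\min_{\dim Y\le\ell}\int_{\mathcal P}\operatorname{dist}(u(\mu),Y)^2\,\mathrm d\omega=\int_{\mathcal P}\|u-P^\ell u\|_V^2\,\mathrm d\omega=\sum_{i>\ell}\lambda_i.\tag{5}$$

In terms of the Kolmogorov width $d_\ell=\inf_{\dim Y\le\ell}\sup_\mu\operatorname{dist}(u(\mu),Y)$, this implies

$$\mathcal T_\ell(u)\le\omega(\mathcal P)\,d_\ell^2.\tag{6}$$

### 3.2. Galerkin schemes

The *POD Galerkin solution* $u^\ell(\mu)$ is the minimizer of $E_\mu$ over $V^\ell$. For a finite set $X\subset\mathcal P$, the *snapshot Galerkin solution* $u^X(\mu)$ is the minimizer of $E_\mu$ over the span of $\{u(\mu'):\mu'\in X\}$. Everything below remains true if this span is replaced by the convex hull of the snapshots. For the obstacle problem, the constraint is then satisfied automatically.

## 4. Interpolation between snapshots

Throughout this section, (A1)–(A4) are assumed. For a function $\Phi$ on $\mathcal P$ and a compact convex set $T\subset\mathcal P$ we write

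$$\Gamma(\mu,\mu')=\frac{\Phi(\mu)+\Phi(\mu')}2-\Phi\Big(\frac{\mu+\mu'}2\Big),\qquad\Gamma(T)=\max_{\mu,\mu'\in T}\Gamma(\mu,\mu').$$

### 4.1. Two snapshots

We fix $k$, and omit both $k$ and $x$ from the notation. Thus $\beta$ is convex, nondecreasing and Lipschitz-continuous. By Theorem 2.2, (A1) and (A2), the residual $\rho(\mu_0,\mu)$ is linear in $\mu-\mu_0$ up to an error of norm $C|\mu-\mu_0|^2$. Hence, for every convex combination $\mu_0=\sum_i\theta_i\mu_i$,

$$\Big\|\sum_i\theta_i\rho(\mu_0,\mu_i)\Big\|_{V'}\le C\max_i|\mu_i-\mu_0|^2.\tag{7}$$

We measure the deviation of $\beta$ from an affine function by

$$\delta(s,t)=\frac{\beta(s)+\beta(t)}2-\beta\Big(\frac{s+t}2\Big)\ge0,\qquad D(s,t)=|s-t|\,\delta(s,t).$$

**Lemma 4.1.** *There is a constant $0\le K\le C$ such that*

$$\Phi(\mu)=(K+1)|\mu|^2-\langle G,u(\mu)\rangle\tag{8}$$

*has the following properties. The function $\Phi-|\cdot|^2$ is convex, and*

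$$\int_\Omega D\big(u(\mu_1),u(\mu_2)\big)\,\mathrm d\nu\le C|\mu_1-\mu_2|\,\Gamma(\mu_1,\mu_2)\quad\text{for all }\mu_1,\mu_2\in\mathcal P.\tag{9}$$

**Proof.** Let $\mu_0$ be the midpoint of $\mu_1\ne\mu_2$, and let $h=|\mu_1-\mu_2|/2$. We write $u_i=u(\mu_i)$, and $B=A(\mu_0)+F'(u_0)$ for the M-operator in (4). Define

$$z=u_0-\frac{u_1+u_2}2,\qquad y=\frac12\sum_{i=1}^2|u_i-u_0|,\qquad c=\frac1{2y}\sum_{i=1}^2|\beta(u_i)-\beta(u_0)|,$$

with $c=0$ where $y=0$. Then $0\le c\le k$ and $y=\max\{|z|,|u_1-u_2|/2\}$. The coefficient $c$ is chosen so that the operator $B+c$ controls both $y$ and $z$.

*Step 1: first differences.* By (4), $(B+c_i)(u_i-u_0)=\rho(\mu_0,\mu_i)$, where $c_i\ge0$ is the difference quotient of $\beta$ between $u_0$ and $u_i$. Lemma 2.1(ii) and (A4) give

$$B|u_i-u_0|+|\beta(u_i)-\beta(u_0)|\le hG,\qquad i=1,2.$$

Averaging, we find $(B+c)y\le hG$. By Lemma 2.1(i),

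$$y\le hW,\qquad\text{where }W=(B+c)^{-1}G\text{ and }\|W\|_V\le M/\eta.\tag{10}$$

*Step 2: the second difference.* Averaging (4) yields

$$(B+c)z=m-\bar\rho,\qquad m=\frac{\beta(u_1)+\beta(u_2)}2-\beta(u_0)+cz,\tag{11}$$

where $\|\bar\rho\|_{V'}\le Ch^2$ by (7). We claim that $m\ge0$.

Consider first a point where $u_0$ is not strictly between $u_1$ and $u_2$. There the two differences $u_i-u_0$ have a common sign $\sigma=\pm1$. Since $\beta$ is monotone, $\frac12(\beta(u_1)+\beta(u_2))-\beta(u_0)=\sigma cy$. As $z=-\sigma y$, we obtain $m=0$.

At a point where $u_0$ is strictly between $u_1$ and $u_2$, the number $c$ is the slope of the chord $\chi$ of $\beta$ through $u_1$ and $u_2$. By convexity,

$$m=\chi(u_0)-\beta(u_0)\ge0.\tag{12}$$

*Step 3: duality.* From (10), (11) and the symmetry of $B+c$ we deduce

$$0\le\int_\Omega my\,\mathrm d\nu\le h\int_\Omega mW\,\mathrm d\nu=h\big(\langle G,z\rangle+\langle\bar\rho,W\rangle\big)\le h\big(\langle G,z\rangle+Kh^2\big),$$

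with a constant $K\le C$ independent of $\mu_1$ and $\mu_2$. We use this $K$ in (8). Then $\Gamma:=\Gamma(\mu_1,\mu_2)=\langle G,z\rangle+(K+1)h^2$, and so

$$\Gamma\ge h^2,\qquad\int_\Omega my\,\mathrm d\nu\le h\Gamma.\tag{13}$$

The first inequality says that the continuous function $\Phi-|\cdot|^2$ is midpoint convex. Hence it is convex. Next we test (11) with $z$ and use $|z|\le y$ and $\|z\|_V\le Ch$. This gives

$$\int_\Omega cz^2\,\mathrm d\nu\le h\Gamma+Ch^3\le Ch\Gamma.\tag{14}$$

*Step 4: a pointwise bound.* Put $d=|u_1-u_2|$. Suppose that $|z|\ge d/4$. Then $y\le2|z|$ and $\delta(u_1,u_2)\le\frac12|\beta(u_1)-\beta(u_2)|\le cy$. Hence $D(u_1,u_2)\le8cz^2$.

If $|z|<d/4$, then $u_0$ lies in the middle half of the interval between $u_1$ and $u_2$, and $y=d/2$. On this interval $\chi-\beta$ is concave and nonnegative, and its value at the midpoint is $\delta(u_1,u_2)$. Thus (12) gives $m\ge\delta(u_1,u_2)/2$, and $D(u_1,u_2)\le4my$.

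In both cases $D(u_1,u_2)\le8cz^2+4my$. Now (9) follows from (13) and (14). ∎

### 4.2. Simplices of snapshots

We return to a general slope $\gamma$.

**Theorem 4.2.** *Suppose that* (A1)–(A4) *hold. There is a function $\Phi:\mathcal P\to\mathbb R$ with Lipschitz constant at most $C$, such that $\Phi-|\cdot|^2$ is convex and the following holds. Let $T$ be the convex hull of $\mu_1,\dots,\mu_{p+1}\in\mathcal P$, let $\mu_0=\sum_i\theta_i\mu_i$ be a convex combination, and let $v=\sum_i\theta_iu(\mu_i)$. Then*

$$\tfrac\eta2\|v-u(\mu_0)\|_V^2\le E_{\mu_0}(v)-E_{\mu_0}(u(\mu_0))\le C\operatorname{diam}(T)\,\Gamma(T)\le C\,\Gamma(T)^{3/2}.\tag{15}$$

**Proof.** The first inequality is (3). The last one follows from $h^2\le4\Gamma(T)$, where $h=\operatorname{diam}T$.

We prove the middle inequality first for a truncated problem, with $\Phi$ from (8). Put $u_i=u(\mu_i)$, $z=u_0-v$ and $B=A(\mu_0)+F'(u_0)$. Taking the convex combination of (4), we find

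$$Bz+\beta(u_0)-\beta(v)=\tilde m-\bar\rho,\qquad\tilde m=\sum_i\theta_i\beta(u_i)-\beta(v)\ge0.$$

Here $\|\bar\rho\|_{V'}\le Ch^2$ and $\|z\|_V\le Ch$. Since $E'_{\mu_0}(u_0)=0$, the derivative $E'_{\mu_0}(v)$ equals $-\tilde m$ up to an error of norm $Ch^2$. By convexity of the energy,

$$E_{\mu_0}(v)-E_{\mu_0}(u_0)\le\langle E'_{\mu_0}(v),-z\rangle\le\int_\Omega\tilde m|z|\,\mathrm d\nu+Ch^3.\tag{16}$$

At a given point, let $s$ and $t$ be the smallest and the largest of the numbers $u_0,\dots,u_{p+1}$. Then $|z|\le t-s$. If $s<t$ and $\chi$ is the chord of $\beta$ over $[s,t]$, then

$$\tilde m\le\chi(v)-\beta(v)\le2\delta(s,t),$$

because a nonnegative concave function on an interval is at most twice its value at the midpoint. Consequently,

$$\tilde m|z|\le2D(s,t)\le2\sum_{0\le i<j\le p+1}D(u_i,u_j).$$

By Lemma 4.1, the integral in (16) is at most $Ch\Gamma(T)$. The same is true of the term $Ch^3$. This proves the claim for the truncated problem.

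The functions $\Phi_k$ in (8) are bounded and Lipschitz-continuous uniformly in $k$. Along a subsequence they converge uniformly to a function $\Phi$, which inherits the Lipschitz bound and the convexity. By Theorem 2.2, the combinations $v^l=\sum_i\theta_iu^l(\mu_i)$ converge to $v$. For each fixed $k$ we obtain, along the subsequence,

$$E^k_{\mu_0}(v)=\lim_lE^k_{\mu_0}(v^l)\le\liminf_lE^l_{\mu_0}(v^l)\le\min E_{\mu_0}+Ch\Gamma(T).$$

It remains to let $k\to\infty$. ∎

## 5. Error estimates

### 5.1. The snapshot Galerkin method

We place the snapshots so that the slopes of $\Phi$ are equidistributed. The following lemma is a version of the result in [4, 9] that is valid up to the boundary of $\mathcal P$.

**Lemma 5.1.** *Let $\Phi$ have Lipschitz constant $L$ on $\mathcal P$, and let $\Phi-|\cdot|^2$ be convex. For every $N\in\mathbb N$ there is a set $X\subset\mathcal P$ of at most $(N+1)^p$ points with the following property. Each $\mu\in\mathcal P$ lies in the convex hull $T$ of at most $p+1$ points of $X$, where*

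$$\Gamma(T)\le\varepsilon:=\frac{p(L+1)^2}{2N^2}.$$

**Proof.** For $\xi\in\mathbb R^p$, let $\mu(\xi)$ be the maximizer of $\xi\cdot\mu-\Phi(\mu)$ over $\mathcal P$. Strong convexity gives $|\mu(\xi)-\mu(\xi')|\le\frac12|\xi-\xi'|$. Put $R=L+1$. If $|\xi^{(i)}|\ge R$, then the $i$th coordinate of $\mu(\xi)$ is the endpoint of its interval determined by the sign of $\xi^{(i)}$.

Let $\Xi$ be the uniform grid in $[-R,R]^p$ with $N+1$ points per direction, and let $X=\mu(\Xi)$. Then $X$ contains the vertices of $\mathcal P$. We claim that

$$\max_{\mu\in\mathcal P}\big(\xi\cdot\mu-\Phi(\mu)\big)\le\max_{\mu\in X}\big(\xi\cdot\mu-\Phi(\mu)\big)+\varepsilon\quad\text{for all }\xi\in\mathbb R^p.\tag{17}$$

Let $\hat\xi$ be the projection of $\xi$ onto $[-R,R]^p$, and let $\xi'\in\Xi$ be nearest to $\hat\xi$. The points $\mu(\xi)$, $\mu(\hat\xi)$ and $\mu'=\mu(\xi')$ agree in all coordinates in which $\xi$ and $\hat\xi$ differ. It follows that $\mu(\xi)=\mu(\hat\xi)=:\hat\mu$. Using the optimality of $\mu'$, we get

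$$\begin{aligned}\xi\cdot(\hat\mu-\mu')-\Phi(\hat\mu)+\Phi(\mu')&=\hat\xi\cdot(\hat\mu-\mu')-\Phi(\hat\mu)+\Phi(\mu')\\&\le(\hat\xi-\xi')\cdot(\hat\mu-\mu')\le\tfrac12|\hat\xi-\xi'|^2\le\varepsilon.\end{aligned}$$

This proves (17).

Given $\mu\in\mathcal P$, minimize $\sum_i\theta_i\Phi(\mu_i)$ over all representations $\mu=\sum_i\theta_i\mu_i$ as a convex combination of points of $X$. This linear program has a solution with at most $p+1$ nonzero weights. Let $T$ be the convex hull of the corresponding points. By duality, there is an affine function $\chi$ with $\chi\le\Phi$ on $X$ and equality at these points. Then $\Phi\le\chi$ on $T$ by convexity, and $\Phi\ge\chi-\varepsilon$ on $\mathcal P$ by (17). Hence $\Gamma(T)\le\varepsilon$. ∎

We apply the lemma to the function $\Phi$ of Theorem 4.2, with $N=\lfloor n^{1/p}\rfloor-1$. For each $\mu$, the combination $v$ in (15) is admissible for the snapshot Galerkin scheme. By (3) and (15),

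$$\tfrac\eta2\|u^X(\mu)-u(\mu)\|_V^2\le E_\mu(v)-E_\mu(u(\mu))\le C\varepsilon^{3/2}\le Cn^{-3/p}.$$

This establishes our main result.

**Theorem 5.2.** *Suppose that* (A1)–(A4) *hold. For every $n\ge2^p$ there is a set $X\subset\mathcal P$ of at most $n$ points such that*

$$d_n\le\sup_{\mu\in\mathcal P}\|u^X(\mu)-u(\mu)\|_V\le Cn^{-3/(2p)}.$$

*The constant depends on $\gamma$ only through the number $M$ in* (A4).

**Remark 5.3.** (a) The set $X$ depends on $\Phi$, and hence on the solution. However, the weak greedy algorithm inherits every algebraic rate of the widths [3, Theorem 3.1]. Its spaces therefore also have best approximation error $O(n^{-3/(2p)})$.

(b) Let $\xi(\mu)=f(\mu)-A(\mu)u(\mu)-F(u(\mu))$. For the obstacle problem this is the Lagrange multiplier. In the situation of Theorem 4.2, Taylor's formula gives

$$\Big\|\xi(\mu_0)-\sum_i\theta_i\xi(\mu_i)\Big\|_{V'}\le C\big(\|v-u(\mu_0)\|_V+\operatorname{diam}(T)^2\big).$$

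Thus the cone spanned by the multiplier snapshots in $X$, as used in [12], approximates $\xi$ at the same rate. ◊

### 5.2. Continuous and discrete POD

**Theorem 5.4.** *Suppose that* (A1)–(A4) *hold, and let $\omega$ be any finite measure on $\mathcal P$. Then, for all $\ell\ge1$,*

$$\sum_{i>\ell}\lambda_i\le C\omega(\mathcal P)\,\ell^{-3/p},\qquad\lambda_\ell\le C\omega(\mathcal P)\,\ell^{-1-3/p}.$$

*If $\gamma$ is bounded, then*

$$\int_{\mathcal P}\|u^\ell(\mu)-u(\mu)\|_V^2\,\mathrm d\omega\le C'\omega(\mathcal P)\,\ell^{-3/p},$$

*where $C'$ depends in addition on $\sup\gamma$ and on the embedding $V\subset H$.*

**Proof.** The first bound follows from (6) and Theorem 5.2; for $\ell<2^p$ we use the boundedness of $u$. The second follows from $\ell\lambda_{2\ell}\le\sum_{i>\ell}\lambda_i$. If $\gamma$ is bounded, then $E_\mu'$ is Lipschitz-continuous on bounded sets. Hence (3) gives

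$$\tfrac\eta2\|u^\ell-u\|_V^2\le E_\mu(P^\ell u)-E_\mu(u)\le C'\|P^\ell u-u\|_V^2,\tag{18}$$

and we apply (5). ∎

For one parameter, no special choice of the snapshots is needed in the mean square sense. Let $\mu_1<\dots<\mu_n$ be a grid in $\mathcal P$ that contains the endpoints, with largest step $\Delta\mu$. Let $\omega$ be given by the trapezoidal weights $\alpha_j$, and write $\lambda_i^n$ for the corresponding eigenvalues.

**Theorem 5.5.** *Suppose that* (A1)–(A4) *hold with $p=1$. Then*

$$\int_{\mathcal P}\|u(\mu)-P^\ell u(\mu)\|_V^2\,\mathrm d\mu\le2\sum_{i>\ell}\lambda_i^n+C\Delta\mu^3\le C\big(\ell^{-3}+\Delta\mu^3\big).$$

*If $\gamma$ is bounded, the error $u-u^\ell$ satisfies the same estimate up to a factor $C'$.*

**Proof.** Let $T_j=[\mu_j,\mu_{j+1}]$ and $\sigma_j=\Phi'(\mu_{j+1}-)-\Phi'(\mu_j+)$. Then $\Gamma(T_j)\le|T_j|\sigma_j/4$ and $\sum_j\sigma_j\le C$. By (15), the piecewise linear interpolant $v$ of the snapshots satisfies

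$$\int_{\mathcal P}\|u-v\|_V^2\,\mathrm d\mu\le C\sum_j|T_j|^3\sigma_j\le C\Delta\mu^3.$$

The function $\|v-P^\ell v\|_V^2$ is convex on each $T_j$. Its integral is therefore at most

$$\sum_j\alpha_j\|u(\mu_j)-P^\ell u(\mu_j)\|_V^2=\sum_{i>\ell}\lambda_i^n.$$

The claims follow from the triangle inequality, Theorem 5.4 and (18). ∎

## 6. Examples showing sharpness

In this section, $\omega$ is Lebesgue measure, $F=0$, and $\kappa$ denotes positive constants independent of $\ell$. We use the definition of $\mathcal T_\ell$ in (5) for maps into any Hilbert space. For a bounded linear operator $\Pi$ it implies

$$\mathcal T_\ell(\Pi u)\le\|\Pi\|^2\mathcal T_\ell(u),\qquad\mathcal T_{2\ell}(u+\tilde u)^{1/2}\le\mathcal T_\ell(u)^{1/2}+\mathcal T_\ell(\tilde u)^{1/2}.\tag{19}$$

### 6.1. Optimality of the exponent

**Proposition 6.1.** *For every $p$ there is an obstacle problem for the Laplacian on a cube in $\mathbb R^p$, with polynomial load and satisfying* (A1)–(A4)*, for which*

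$$\sum_{i>\ell}\lambda_i\ge\kappa\ell^{-3/p}\quad\text{and}\quad d_\ell\ge\kappa\ell^{-3/(2p)}\qquad\text{for all }\ell\ge1.$$

**Proof.** Let $\tau=4\pi\sqrt p$, $\mathcal P=[0,\tau]^p$, $\Omega=(-2,\tau+2)^p$ and $V=H^1_0(\Omega)$. We take $A=-\Delta$, the constraint $u\le0$, and

$$f(\mu)=4(p+2)|x-\mu|^2-4p.$$

This problem belongs to Example 2.3. Its solution is $u(\mu)=-U(\cdot-\mu)$, where $U(x)=((1-|x|^2)^+)^2$. Indeed, $u(\mu)\in C^{1,1}$, the equation $-\Delta u=f$ holds for $|x-\mu|<1$, and $f\ge8$ elsewhere.

As in [1], we diagonalize by Fourier series. Let $\Pi$ be the $\tau$-periodization, which maps $V$ boundedly into $H^1$ of the torus. The POD eigenvalues of $\Pi u$ are

$$(1+|\xi|^2)|\hat U(\xi)|^2,\qquad\xi\in(2\sqrt p)^{-1}\mathbb Z^p.$$

By [21, Chapter IV], $\hat U(\xi)$ is a nonzero multiple of $|\xi|^{-p/2-2}J_{p/2+2}(|\xi|)$. Hence, with constants $b\ne0$ and $\vartheta$,

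$$\hat U(\xi)=b\,|\xi|^{-(p+5)/2}\big(\cos(|\xi|-\vartheta)+O(|\xi|^{-1})\big).$$

For large $R$, the points with $\operatorname{dist}(|\xi|-\vartheta,\pi\mathbb Z)\le1/2$ fill at least a fixed fraction of the shell $R\le|\xi|\le2R$. Each of them is within $1/4$ of a lattice point, and at that lattice point the cosine has modulus at least $\cos(3/4)$. Thus at least $\kappa R^p$ eigenvalues exceed $\kappa R^{-p-3}$. Choosing $R$ as a large multiple of $\ell^{1/p}$ gives $\mathcal T_\ell(\Pi u)\ge\kappa\ell^{-3/p}$. Now use (19) and (6). ∎

The same rate already occurs for the bilinear form $\langle\varphi,\phi\rangle_V+\mu\langle\varphi,\phi\rangle_H$ of [14], with a fixed load.

**Proposition 6.2.** *Let $V=\{\varphi\in H^1(0,2):\varphi(2)=0\}$ with inner product $\int\varphi'\phi'\,\mathrm dx$, and let $H=L^2(0,2)$. Take the above form with $\mu\in[1,2]$, the load $\langle f,\varphi\rangle=\int\varphi\,\mathrm dx-\varphi(0)$, and the constraint $u\le0$. Then*

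$$\kappa\ell^{-3}\le\sum_{i>\ell}\lambda_i\le C\ell^{-3}.$$

**Proof.** The upper bound is Theorem 5.4. Put $t=\sqrt\mu$ and $s(\mu)=t^{-1}\operatorname{arsinh}t$. Then $0<s<1$ and $s'<0$. Substitution shows that the solution is

$$u(x,\mu)=t^{-2}\big(1-\cosh(t(s-x)^+)\big).$$

Hence $u_x=(s-x)^++r$, where $\mu\mapsto r(\cdot,\mu)$ is of class $C^2$ with values in $H$. Piecewise linear interpolation in $\mu$ gives $\mathcal T_\ell(r)=O(\ell^{-4})$.

Let $J=s([1,2])$. On $J\times J$, the kernel $-(s-x)^+$ differs by a kernel of rank one from the Dirichlet Green's function of $J$, whose eigenvalues are $(|J|/(\pi i))^2$. Restricting to $x\in J$ and changing variables from $\mu$ to $s$, we get $\mathcal T_\ell((s-x)^+)\ge\kappa\ell^{-3}$. The lower bound follows from (19). ∎

Thus the exponential ansatz of [14, Section 6.1] does not extend to constrained problems. Taking $\ell=n$ on a uniform grid shows that the power $\Delta\mu^3$ in Theorem 5.5 is optimal. Moreover, $\mathcal T_\ell(u^k)\to\mathcal T_\ell(u)$ by Theorem 2.2. Hence the exponents are also optimal among bounds that hold uniformly over Lipschitz-continuous convex nonlinearities.

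### 6.2. The role of convexity

If $\beta$ is only assumed to be monotone, no uniform improvement on the Lipschitz rate is possible.

**Proposition 6.3.** *Let $\Omega=(0,1)^d$ with $d\ge2$, $V=H^1_0(\Omega)$ and $\mathcal P=[0,1]$. For every $\ell$ there is a bounded measurable slope $\gamma\ge0$ such that the solutions of $-\Delta u+\beta(x,u)=\mu$ satisfy*

$$\sum_{i>\ell}\lambda_i\ge\kappa\ell^{-2}.$$

**Proof.** We use the homogenization theorem of Cioranescu and Murat [7]. One can remove small balls from $\Omega$ to obtain domains $\Omega_j$ with the following property. The solutions $\tilde w_j\in H^1_0(\Omega_j)$ of $-\Delta\tilde w_j=1$ converge weakly in $V$ to the solution $w$ of $-\Delta w+\sigma w=1$, where $\sigma>0$ is a constant. From $\int|\nabla\tilde w_j|^2=\int\tilde w_j$ we obtain

$$\int_\Omega|\nabla(\tilde w_j-w)|^2\,\mathrm dx\to\sigma\int_\Omega w^2\,\mathrm dx>0.$$

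Let $c_j$ be a large multiple of the indicator function of the balls, chosen so that $w_j=(-\Delta+c_j)^{-1}1\ge0$ satisfies $\|w_j-\tilde w_j\|_V\le1/j$. Then $e_j=w_j-w$ tends weakly to zero, while its norm tends to a positive limit. Let $N=2\ell+2$. After passing to a subsequence, the Gram matrix of $e_1,\dots,e_N$ is at least $\kappa I$, with $\kappa$ independent of $N$.

Define $u$ by $u(0)=0$ and $\partial_\mu u=w_j$ on $I_j=((j-1)/N,j/N)$. Put

$$\gamma(x,s)=c_j(x)\quad\text{for }u\big(x,\tfrac{j-1}N\big)\le s<u\big(x,\tfrac jN\big),\quad1\le j\le N,$$

and $\gamma=0$ otherwise. On $I_j$ we have $\partial_\mu(-\Delta u+\beta(x,u))=-\Delta w_j+c_jw_j=1$, so $u$ is the solution. For every subspace $Y$ of dimension at most $\ell$,

$$\int_0^1\operatorname{dist}(u,Y)^2\,\mathrm d\mu\ge\frac1{12N^3}\sum_{j=1}^N\operatorname{dist}(e_j,Y+\mathbb Rw)^2\ge\frac{\kappa(N-\ell-1)}{12N^3}=\frac\kappa{24N^2}.$$

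By (5), this proves the claim. ∎
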